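# Invariant conditionally positive definite kernels on symmetric spaces of noncompact type: classification, application to kriging and interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bochner–Godement theorem describes the invariant positive definite kernels of a symmetric space. We solve the corresponding problem for conditionally positive definite kernels on every symmetric space of noncompact type. The finite-dimensional space $\mathcal P$ of side conditions is arbitrary and need not be invariant. A continuous invariant kernel is $\mathcal P$-conditionally positive definite for some $\mathcal P$ if and only if it is the sum of three terms: the negative of a variogram, a kernel of finite rank, and a finite positive combination of explicit *hyperbolic splines*. The last term occurs only on real hyperbolic factors. If no factor is real or complex hyperbolic, the kernel is positive definite up to finite rank.

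On irreducible spaces, we then show that every mean-square continuous intrinsic random function with a finite-dimensional invariant drift space has an invariant generalized covariance, and we list these covariances.

**Key-words:** conditionally positive definite kernel, symmetric space, Pontryagin space, intrinsic kriging, interpolation

## 1 Introduction

Most kernels used in scattered data interpolation and geostatistics are invariant under the motions of the underlying space. Many of them, such as thin-plate splines, are only conditionally positive definite ([8], [19], [24]). Auffray and Barbillon [2] work with an arbitrary set $E$ and an arbitrary finite-dimensional function space $\mathcal P$. To each $\mathcal P$-conditionally positive definite kernel they associate a reproducing kernel semi-Hilbert space (R.K.S.H.S.), in which interpolation and regression can be carried out. Their theory takes the kernel as given. We ask which invariant kernels it applies to.

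On $\mathbb R^d$ the answer is classical for polynomial $\mathcal P$ ([12], [18], [19]). For general $\mathcal P$ it belongs to Krein's theory of functions with finitely many negative squares [23]. On a compact symmetric space, the condition is that all but finitely many spherical coefficients be nonnegative. We treat the spaces of noncompact type. They include the hyperbolic spaces and the spaces of positive definite matrices of determinant one, where invariant kernels are now used in statistics [3].

Let us recall the positive definite case.

**Theorem 1.1 (Bochner–Godement)** *A continuous invariant kernel on a symmetric space is positive definite if and only if it is the integral of positive definite spherical functions against a finite positive measure.*

When $\mathcal P$ consists of the constants, one obtains the negatives of variograms, up to a constant. These are described by Lévy–Khintchine formulas ([9], [11]). We know of no description for general $\mathcal P$.

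Our main result, Theorem 4.1, provides one. A continuous invariant kernel on a symmetric space of noncompact type is conditionally positive definite for some finite-dimensional $\mathcal P$ exactly when it is a sum of:

- the negative of a variogram;
- an invariant kernel of finite rank;
- finitely many positive multiples of kernels $\Psi_t$, $t>0$, each defined on a real hyperbolic factor.

For instance, on three-dimensional hyperbolic space, up to positive factors and finite rank,
$$\Psi_t=(-1)^{\lfloor t\rfloor+1}\frac{\sinh (t+1)r}{\sinh r}\quad(t\notin\mathbb N),\qquad \Psi_t=(-1)^{t+1}\frac{r\cosh (t+1)r}{\sinh r}\quad(t\in\mathbb N),$$
where $r$ is the distance. These are the counterparts of Duchon's kernels $\pm r^{2t}$ and $\pm r^{2t}\log r$. No other irreducible space of noncompact type has such a family.

Several ingredients are known. The link between conditional positivity and Pontryagin spaces is discussed in [5]. That the $\Psi_t$ have finitely many negative squares is essentially contained in the signature computations of Johnson and Wallach [17], which Monod and Py [20] used to study actions on infinite-dimensional spaces. Ismagilov [16] studied representations of the Lorentz group on Pontryagin spaces. In higher rank, the closest result is Duchesne's superrigidity theorem for cocompact lattices [7], proved with harmonic maps. For invariant $\mathcal P$, the special role of real hyperbolic space agrees with Raghunathan's vanishing theorem [22]. Our contribution is that the list above is complete, with no assumption of irreducibility, smoothness or growth.

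Section 2 fixes the notation and states the classical facts we use. Section 3 splits the representation induced by a kernel into two parts. Section 4 contains the classification. Section 5 applies it to intrinsic kriging on irreducible spaces, and Section 6 to interpolation.

## 2 First definitions and notation

Throughout,

- $E$ is a Riemannian symmetric space of noncompact type, with distance $d$ and irreducible factors $E_1,\dots,E_m$;
- $G$ is the identity component of its isometry group, and $U$ is the stabilizer of a point $o$;
- a kernel $K$ is *invariant* if $K(gx,gy)=K(x,y)$ for all $g\in G$;
- $K_x=K(\cdot,x)$, and $K$ has *finite rank* if the $K_x$ span a finite-dimensional space.

Factors of rank one are scaled to have maximal curvature $-1$. Real hyperbolic space is denoted by $\mathbb H^n$, $n\ge2$.

### 2.1 Conditionally positive kernels

Let $\mathcal M$ be the space of finitely supported real measures on $E$, and $\mathcal M_{\mathcal P}$ the subspace annihilating $\mathcal P$. For a real symmetric kernel $K$, set
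$$F_K(\mu)=\int K_x\,d\mu(x),\qquad \langle\mu,\nu\rangle_K=\iint K\,d\mu\,d\nu .$$

**Definition 2.1** ([2]) $K$ is *$\mathcal P$-conditionally positive* if $\langle\mu,\mu\rangle_K\ge0$ on $\mathcal M_{\mathcal P}$. It is *$\mathcal P$-conditionally positive definite* if moreover $\mathcal P\cap F_K(\mathcal M_{\mathcal P})=\{0\}$.

The case $\mathcal P=\{0\}$ gives the positive definite kernels. A *variogram* is a continuous invariant symmetric kernel $\gamma$, zero on the diagonal, such that $-\gamma$ is conditionally positive with respect to the constants.

The *index* of $K$ is the supremum of the dimensions of the subspaces of $\mathcal M$ on which $\langle\,,\rangle_K$ is negative definite. For Hermitian kernels it is defined with complex measures. The index is subadditive and does not increase under restriction to a subset. For continuous kernels it is unchanged if compactly supported measures are allowed.

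**Lemma 2.1** *The following are equivalent:*

1. *$K$ is $\mathcal P$-conditionally positive definite for some finite-dimensional $\mathcal P$;*
2. *$K$ is $\mathcal P$-conditionally positive for some finite-dimensional $\mathcal P$;*
3. *$K$ has finite index.*

**Proof.** Clearly 1 implies 2. Since $\mathcal M_{\mathcal P}$ has finite codimension, 2 implies 3.

Assume 3. Take a maximal negative definite subspace $\mathcal N\subset\mathcal M$ and put $\mathcal P=F_K(\mathcal N)$. Then $\mathcal M_{\mathcal P}=\mathcal N^\perp$, on which the form is nonnegative by maximality. If $F_K(\nu)=F_K(\mu)$ with $\nu\in\mathcal N$ and $\mu\in\mathcal M_{\mathcal P}$, then $\langle\nu,\nu\rangle_K=\langle\nu,\mu\rangle_K=0$, so $\nu=0$. ∎

### 2.2 Symmetric spaces

We refer to [13]. The group $G$ is the product of noncompact simple groups $G_i$ acting on the $E_i$. Fix an Iwasawa decomposition $G=UAN$, written $g=u\exp(\eta(g))n$. The solvable group $S=AN$ is simply transitive on $E$. The group $N$ and its opposite $\bar N$ generate $G$.

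We write $\mathfrak g=\mathfrak m\oplus\mathfrak a\oplus\bigoplus_\alpha\mathfrak g_\alpha$ for the restricted root decomposition, $W$ for the Weyl group, and $\rho$ for the half-sum of the positive roots with multiplicities. Finite-dimensional representations of $G$ are completely reducible. A nontrivial irreducible one has a nonzero dominant highest $\mathfrak a$-weight, so it is not unitary.

A *spherical function* is a continuous $\varphi\neq0$ with $\int_U\varphi(guh)\,du=\varphi(g)\varphi(h)$. If it is bounded, this equation gives $|\varphi|\le1$. The spherical functions are
$$\varphi_\lambda(g)=\int_Ue^{\lambda(\eta(gu))}\,du,\qquad\lambda\in\mathfrak a^*_{\mathbb C}.$$
By the Helgason–Johnson theorem, $\varphi_\lambda$ is bounded exactly when $\operatorname{Re}\lambda+\rho$ lies in the convex hull of $W\rho$. In particular,
$$\operatorname{Re}\lambda(H)>0\text{ for some }H\text{ in the closed positive chamber}\ \Longrightarrow\ \varphi_\lambda\text{ is unbounded}.\tag{2.1}$$

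### 2.3 Pontryagin spaces

A Pontryagin space $(\Pi,[\,,])$ of index $\kappa$ is the orthogonal sum of a complex Hilbert space and a negative definite space of dimension $\kappa<\infty$. A subspace is *neutral* if the form vanishes on it. We use the following facts ([1], [15]).

**(P1)** A Hermitian kernel of index $\kappa$ is the reproducing kernel of a Pontryagin space of functions of index $\kappa$. That is, $f(x)=[f,K_x]$, and the $K_x$ span a dense subspace.

**(P2)** Nonpositive subspaces have dimension at most $\kappa$. If $L$ is one of dimension $\kappa$, then $L^\perp$ is nonnegative. If $Y$ is a closed subspace, then $Y/(Y\cap Y^\perp)$ is a Pontryagin space, and it is a Hilbert space when $Y$ is nonnegative. If $Y\cap Y^\perp=\{0\}$, then $\Pi=Y\oplus Y^\perp$.

**(P3)** Off the unit circle, the spectrum of a unitary operator on $\Pi$ consists of finitely many eigenvalues, with finite-dimensional spectral subspaces. The orthogonal complement of their sum is the spectral subspace of the unit circle.

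**(P4)** (Naimark [21]) A continuous unitary representation of a connected solvable Lie group on $\Pi$ has an invariant nonpositive subspace of dimension $\kappa$.

## 3 Representation induced by $K$

In this section, $K$ is a continuous invariant Hermitian kernel of finite index $\kappa$, and $\Pi$ is its Pontryagin space.

Choose $e_1,\dots,e_\kappa$ in the span of the $K_x$ with $[e_i,e_j]=-\delta_{ij}$. The topology of $\Pi$ is given by the Hilbert norm
$$\|f\|^2=[f,f]+2\sum_i|[f,e_i]|^2.$$
On the span of the $K_x$, the translations $\pi(g)f=f(g^{-1}\cdot)$ preserve the form and depend continuously on $g$. The identity
$$\|\pi(g)f\|^2=[f,f]+2\sum_i|[f,\pi(g^{-1})e_i]|^2$$
shows that their norms are locally bounded. Thus $\pi$ is a strongly continuous unitary representation on $\Pi$, whose elements are continuous functions.

Let $p=\int_U\pi(u)\,du$ be the orthogonal projection on the space $\Pi^U$ of $U$-fixed vectors. Let $T_g$ be the restriction of $p\pi(g)$ to $\Pi^U$. The $T_g$ commute, because $U$-biinvariant measures commute under convolution. Moreover
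$$T_g^*=T_{g^{-1}},\qquad T_gT_h=\int_UT_{guh}\,du .$$
Their joint eigenvalues, which we call *characters*, are therefore spherical functions. In a unitary representation on a Hilbert space the $T_g$ are contractions, so all characters are bounded.

### 3.1 Expanding vectors

For $H\in\mathfrak a$, let $\Pi^+(H)$ be the spectral subspace of $\pi(\exp H)$ for $\{|z|>1\}$. By (P3) it is finite-dimensional. It consists of the $f$ for which $\pi(\exp(-kH))f$ tends to zero exponentially as $k\to\infty$. Hence it is stable under every $g$ for which $\exp(-kH)\,g\exp(kH)$ stays bounded. In particular it is stable under the connected group with Lie algebra
$$\mathfrak q_H=\mathfrak m\oplus\mathfrak a\oplus\bigoplus_{\alpha(H)\ge0}\mathfrak g_\alpha .$$
This group contains $S$ when $H$ lies in the closed positive chamber.

Call a function *$G$-finite* if its translates span a finite-dimensional space. Let $\mathcal D\subset\Pi$ be spanned by the $G$-finite elements of $\Pi$ and by the elements that depend on a single factor of rank one. This subspace is $G$-invariant.

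**Proposition 3.1** *For every $H\in\mathfrak a$, $\Pi^+(H)\subset\mathcal D$.*

**Proof.** It suffices to treat a generalized $A$-weight vector $f\in\Pi^+(H)$. Its weight $\lambda$ has $\operatorname{Re}\lambda\ne0$. After translating $f$ by a representative of an element of $W$, we may assume that $\operatorname{Re}\lambda$ is dominant. Let $\alpha_j$ be the simple roots and $H_j$ the dual basis of $\mathfrak a$. Then
$$\operatorname{Re}\lambda=\sum_jc_j\alpha_j,\qquad c_j=\operatorname{Re}\lambda(H_j)\ge0 .$$

*First case: two coefficients, say $c_1$ and $c_2$, are positive.* Then $f\in\Pi^+(H_1)\cap\Pi^+(H_2)$. The function $f$ is smooth, since it is a matrix coefficient of a finite-dimensional representation of $S\simeq E$.

Let $V=\mathcal U(\mathfrak g)f\subset C^\infty(E)$, where $\mathcal U$ denotes the enveloping algebra. The vectors of $V$ that generate a finite-dimensional module under a given subalgebra form a $\mathfrak g$-submodule. So $V$ is locally finite under both $\mathfrak q_{H_1}$ and $\mathfrak q_{H_2}$.

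By the Poincaré–Birkhoff–Witt theorem, $V=\mathcal U(\bar{\mathfrak n})V_0$, where $V_0=\mathcal U(\mathfrak m+\mathfrak a+\mathfrak n)f$ is finite-dimensional. Thus $V$ is a sum of finite-dimensional generalized weight spaces. Its weights are obtained from those of $V_0$ by subtracting simple roots.

For each simple root $\alpha$, one of the two algebras $\mathfrak q_{H_1},\mathfrak q_{H_2}$ contains $\mathfrak a+\mathfrak g_\alpha+\mathfrak g_{-\alpha}$. By the representation theory of $\mathfrak{sl}_2$, the set of weights is stable under the reflection in $\alpha$. It is therefore stable under $W$.

Put $H_0=\sum_jH_j$. The real parts of the weights are bounded above at $H_0$. The longest element of $W$ sends $H_0$ to $-H_0$, so they are also bounded below. Each subtraction of a simple root lowers the value at $H_0$ by one, so there are finitely many weights. Hence $V$ is finite-dimensional. Being $\mathfrak g$-invariant, it is $G$-invariant, and $f$ is $G$-finite.

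*Second case: $\operatorname{Re}\lambda=c_1\alpha_1$.* Dominance forces $\alpha_1$ to be orthogonal to the other simple roots. So it belongs to a factor of rank one, say $E_1$. Write $G=G_1\times G'$. The group $G'$ acts on the finite-dimensional space $\Pi^+(H_1)$, which contains $f$.

The $G'$-fixed vectors depend only on $E_1$. The sum of the nontrivial isotypic components is generated under $G'$ by its $(N\cap G')$-fixed vectors. These form an $A$-invariant space. The real parts of its weights are positive at $H_1$, and dominant and nonzero on the part of $\mathfrak a$ belonging to $G'$. The first case applies to these vectors. Hence $\Pi^+(H_1)\subset\mathcal D$. ∎

### 3.2 Tame representations

Call a continuous unitary representation of $G$ on a Pontryagin space *tame* if every $\pi(a)$, $a\in A$, has spectral radius at most one. All eigenvalues of $\pi(a)$ then have modulus one. Tameness passes to invariant subquotients. The next proof adapts Mautner's classical argument.

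**Proposition 3.2** *A tame representation of index $\kappa$ has a nonpositive subspace of dimension $\kappa$ consisting of $G$-fixed vectors. Consequently, if the representation induced by $K$ is tame, then $K$ is conditionally positive with respect to the constants.*

**Proof.** We argue by induction on $\kappa$, the case $\kappa=0$ being trivial. By (P4) there is a nonpositive eigenvector $w$ of $A$, and its eigenvalues have modulus one. For $n\in N$ and $a\in A$,
$$[\pi(n)w,w]=[\pi(ana^{-1})w,w].$$
Letting $ana^{-1}$ tend to the identity gives $[\pi(n)w,w]=[w,w]$. Hence
$$[\pi(n)w-w,\ \pi(n')w-w]=0\qquad(n,n'\in N).$$
These differences span a neutral subspace. By (P2), the span of $\pi(N)w$ is therefore finite-dimensional, and it is $AN$-invariant.

For $X\in\mathfrak g_\alpha$ with $\alpha>0$, a nonzero vector $d\pi(X)w$ would be an eigenvector of $A$ with eigenvalues of modulus $e^{\alpha(\log a)}$. This contradicts tameness, so $N$ fixes $w$. The same argument applies to $\bar N$, and $G$ fixes $w$.

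The space $w^\perp/(w^\perp\cap\mathbb Cw)$ is tame and has index $\kappa-1$. Lift the subspace given by the induction hypothesis to $w^\perp$, and add $\mathbb Cw$. The result is invariant and nonpositive, of dimension $\kappa$. All its composition factors are trivial, so $G$ acts trivially on it by complete reducibility.

In the representation induced by $K$, fixed vectors are constant functions. If $\mu$ has mass zero, $F_K(\mu)$ is orthogonal to them, hence nonnegative by (P2). ∎

### 3.3 Splitting of the kernel

**Proposition 3.3** *There is an orthogonal decomposition $\Pi=\Pi_0\oplus\Pi_1$ into closed invariant subspaces such that:*

1. *$\Pi_0$ is tame;*
2. *$\Pi_1^U$ is finite-dimensional and all its characters are unbounded;*
3. *$\Pi_1^U$ is spanned by $G$-finite functions and by functions of a single factor of rank one.*

*The reproducing kernels $K_0,K_1$ of $\Pi_0,\Pi_1$ are continuous, invariant and of finite index, and $K=K_0+K_1$.*

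**Proof.** The last assertion follows by projecting $K_x$ on the two summands. We prove 1 and 2 by induction on $\kappa$. If $\Pi$ is tame, as it is when $\kappa=0$, take $\Pi_1=\{0\}$.

*An unbounded character.* Otherwise $\Pi^+(H)\ne\{0\}$ for some $H$, which we may take in the closed positive chamber. By Lie's theorem this space contains a vector $w\ne0$ with
$$\pi(an)w=e^{\lambda(\log a)}w,\qquad\operatorname{Re}\lambda(H)>0.$$
Since $S$ is transitive, $(pw)(o)=w(o)\ne0$. Moreover
$$T_g\,pw=\int_Up\,\pi(gu)w\,du=\varphi_\lambda(g)\,pw .$$
By (2.1) we can choose $g$ with $|\varphi_\lambda(g)|>2$. One of the self-adjoint operators $(T_g+T_{g^{-1}})/2$ and $(T_g-T_{g^{-1}})/2i$ then has an eigenvalue of modulus greater than one. Call this operator $T$.

*The spectrum of $T$.* By (P4), let $L$ be an $S$-invariant nonpositive subspace of dimension $\kappa$. The space $Y=(\pi(G)L)^\perp$ is closed, invariant and nonnegative. Since $G=US$, we have $Y^U=\Pi^U\cap L^\perp$, which has finite codimension in $\Pi^U$.

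The radical $Y_0=Y\cap Y^\perp$ is finite-dimensional, and $Y/Y_0$ is a Hilbert space on which $G$ acts unitarily. So $T$ is triangular with respect to
$$Y_0^U\subset Y^U\subset\Pi^U .$$
Its middle block is a contraction and its two other diagonal blocks are finite-dimensional. Hence its spectrum in $\{|z|>1\}$ is finite, with a finite-dimensional spectral subspace $Z\neq\{0\}$.

This part of the spectrum is stable under conjugation, so its Riesz projection is self-adjoint. The projection commutes with all the $T_h$. We obtain an orthogonal decomposition $\Pi^U=Z\oplus Z'$ stable under the $T_h$. A character of $Z$ has modulus greater than one at $g$ or at $g^{-1}$, so it is unbounded.

*Induction step.* The closed spans of $\pi(G)Z$ and $\pi(G)Z'$ are orthogonal, since $[\pi(h)z,z']=[T_hz,z']=0$. Their sum contains every $K_x$, so it is dense. Both spans are therefore nondegenerate, and $\Pi$ is their direct sum by (P2).

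The $U$-fixed part of the first span is $Z$. Its characters are unbounded, so this span is not a Hilbert space. The second span thus has index less than $\kappa$. Applying the induction hypothesis to its reproducing kernel proves 1 and 2.

*Proof of 3.* Let $\mathcal E$ be the span of all translates of the spaces $\Pi_1^+(H)$, $H\in\mathfrak a$, and let $\mathcal E^\perp$ be its orthogonal complement in $\Pi_1$. By (P3), the positive and negative powers of each $\pi(\exp H_j)$ grow subexponentially on $\mathcal E^\perp$. Since $G=UAU$, for every $\varepsilon>0$ we get
$$\|\pi(h)|_{\mathcal E^\perp}\|\le C_\varepsilon e^{\varepsilon d(o,ho)}.$$
The operator $T_h^k$ is an average of translations moving $o$ by at most $k\,d(o,ho)$. So $T_h$ has spectral radius at most one on $(\mathcal E^\perp)^U$. By 2, this space is zero.

A nonzero element of $\mathcal E^\perp$ would have a translate $f$ with $(pf)(o)=f(o)\ne0$. Hence $\mathcal E^\perp=\{0\}$, and $\mathcal E$ is dense in $\Pi_1$. As $\Pi_1^U$ is finite-dimensional, it equals $p\,\mathcal E$. We conclude by Proposition 3.1 applied to $K_1$, since $p$ preserves both kinds of functions. ∎

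## 4 Invariant conditionally positive definite kernels

### 4.1 Hyperbolic splines

In this subsection $E$ has rank one. Let $m_1$ and $m_2$ be the multiplicities of the simple root and of its double, so that $\rho=m_1/2+m_2$. For $\mathbb H^n$ they are $n-1$ and $0$. For the other spaces of rank one, $m_2\in\{1,3,7\}$.

The spherical function $\varphi_s=\varphi_{-2\rho-s}$, $s\in\mathbb C$, is the only smooth radial solution of
$$\Delta\varphi=s(s+2\rho)\varphi,\qquad\varphi(o)=1.$$
It is bounded exactly when $-2\rho\le\operatorname{Re}s\le0$. We also write $\varphi_s$ for the kernel $\varphi_s(d(x,y))$.

We need the classical addition formula ([10], [14, Ch. III]). Use polar coordinates $x=(r,b)$, with $b$ in the unit sphere $\mathbb S$ of $T_oE$. There is an orthogonal decomposition $L^2(\mathbb S)=\bigoplus_\delta V_\delta$ into nonzero finite-dimensional spaces of smooth real functions, with reproducing kernels $Z_\delta$, such that
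$$\varphi_s(d(x,x'))=\sum_\delta a_\delta(s)\,\chi_\delta(s,r)\,\chi_\delta(s,r')\,Z_\delta(b,b').\tag{4.1}$$
The series converges uniformly in $b,b'$ and locally uniformly in $s$. The function $\chi_\delta(s,r)$ is entire in $s$ and real for real $s$. For every $s$ and every nonzero $Y\in V_\delta$, the product $\chi_\delta(s,r)Y(b)$ is a nonzero eigenfunction of $\Delta$ with eigenvalue $s(s+2\rho)$.

Write $(z)_l=z(z+1)\cdots(z+l-1)$. With positive constants absorbed in $\chi_\delta$, the coefficients are as follows.

- On $\mathbb H^n$, $\delta=l\ge0$, the space $V_l$ consists of the spherical harmonics of degree $l$, and
$$a_l(s)=(-s)_l\,(s+n-1)_l .$$
- If $m_2>0$, then $\delta=(j,k)$ with $j\ge k\ge0$, and
$$a_{j,k}(s)=\Big(-\frac s2\Big)_j\Big(\rho+\frac s2\Big)_j\Big(\frac{1-m_2-s}2\Big)_k\Big(\frac{1+m_1+m_2+s}2\Big)_k .$$

In particular $\varphi_t$ has finite rank when $t\in\mathbb N$ in the first case, and when $t\in2\mathbb N$ in the second.

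**Definition 4.1 (hyperbolic spline)** On $\mathbb H^n$, for $t>0$, set
$$\Psi_t=\begin{cases}(-1)^{\lfloor t\rfloor+1}\,\varphi_t&\text{if }t\notin\mathbb N,\\ (-1)^{t+1}\,\partial_s\varphi_s|_{s=t}&\text{if }t\in\mathbb N,\end{cases}$$
and
$$\mathcal P_t=\operatorname{span}\{\chi_l(t,r)Y(b):\ l\le t,\ Y\in V_l\}.$$

Explicitly, with $db$ the uniform probability measure,
$$\varphi_s(r)=\int_{\mathbb S}(\cosh r-b_1\sinh r)^s\,db.\tag{4.2}$$
For integer $t$, formula (4.1) shows that $\mathcal P_t$ is the span of the translates of $\varphi_t$. It is then invariant.

**Proposition 4.1** *$\Psi_t$ is $\mathcal P_t$-conditionally positive.*

**Proof.** For $l>t$ we have
$$\begin{aligned}&(-1)^{\lfloor t\rfloor+1}a_l(t)>0&&\text{if }t\notin\mathbb N,\\ &a_l(t)=0\ \text{ and }\ (-1)^{t+1}a_l'(t)>0&&\text{if }t\in\mathbb N.\end{aligned}\tag{4.3}$$
Expand $\Psi_t$ by (4.1) or by its derivative in $s$. By (4.3), the terms with $l>t$ are positive definite kernels. Each term with $l\le t$ is a sum of products $f(x)f'(x')$ with $f$ or $f'$ in $\mathcal P_t$. Its form therefore vanishes on $\mathcal M_{\mathcal P_t}$. ∎

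For a rational function $h$ with all its poles in $\{\operatorname{Re}s>0\}$, put
$$L_h=\sum_t\operatorname{Res}_{s=t}\,h(s)\varphi_s .$$
The $L_h$ are exactly the finite combinations of the kernels $\partial_s^i\varphi_s|_{s=t}$ with $\operatorname{Re}t>0$.

**Proposition 4.2** *Assume that $h$ has real coefficients and that $L_h$ has finite index.*

1. *On $\mathbb H^n$, the poles $t$ of $h$ are real and $L_h=\sum_t(c_t\Psi_t+c'_t\varphi_t)$, where $c_t\ge0$, and $c'_t=0$ unless $t\in\mathbb N$.*
2. *If $m_2>0$, then $L_h$ has finite rank.*

**Proof.** Call $\delta$ *good* if all the poles of $ha_\delta$ are real and simple, with positive residues. We first show that all but finitely many $\delta$ are good.

Fix $Y\in V_\delta$ of norm one, and let $\sigma$ be a finitely supported real measure on $(0,\infty)$. By (4.1), the measure $\mu=\sigma\otimes Y\,db$ satisfies
$$\langle\mu,\mu\rangle_{L_h}=\sum_t\operatorname{Res}_{s=t}\,h\,a_\delta\,u^2,\qquad u(s)=\int\chi_\delta(s,r)\,d\sigma(r).\tag{4.4}$$
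Measures of this form with different $\delta$ are orthogonal.

On $\{\operatorname{Re}s>0\}$ the map $s\mapsto s(s+2\rho)$ is injective, with nonzero derivative. So the functions $\partial_s^i\chi_\delta(t,r)Y(b)$ form Jordan chains of $\Delta$ with distinct eigenvalues, and they are linearly independent. Consequently the jets of $u$ at the poles of $h$ can be prescribed to any finite order, subject only to $u(\bar s)=\overline{u(s)}$.

Suppose that $\delta$ is not good, and let $t$ be an offending pole of $ha_\delta$, of order $q$. Prescribe zero jets at the poles other than $t$ and $\bar t$.

- If $t$ is real and $q=1$, the residue is negative. Take $u(t)=1$.
- If $t$ is real and $q\ge2$, take the jet $1+\varepsilon(s-t)^{q-1}$. Then (4.4) is a nonconstant affine function of $\varepsilon\in\mathbb R$.
- If $t$ is not real, one of these jets gives a nonzero residue at $t$. Multiplying the jet by a complex number gives that residue any argument, and (4.4) is twice its real part.

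In each case (4.4) takes a negative value. The number of $\delta$ that are not good is therefore at most the index of $L_h$.

On $\mathbb H^n$, take a good $l$ larger than the moduli of the poles of $h$. The zeros of $a_l$ in $\{\operatorname{Re}s>0\}$ are $1,\dots,l-1$, and they are simple. So the poles of $h$ are real. They are simple off the integers, and of order at most two at the integers. The signs in (4.3) then give 1.

If $m_2>0$, take $j$ such that $(j,0)$ and $(j,1)$ are both good. The ratio
$$\frac{a_{j,1}(s)}{a_{j,0}(s)}=\frac{(1-m_2-s)(1+m_1+m_2+s)}4$$
is negative for $s>0$. A pole of $ha_{j,0}$ would thus give $ha_{j,1}$ a negative residue, so $ha_{j,0}$ has no pole. The poles of $h$ are then simple and located at even integers, which gives 2. ∎

### 4.2 Classification

We return to a general $E$ and state the main result.

**Theorem 4.1** *Let $K$ be a continuous invariant real symmetric kernel on a symmetric space $E$ of noncompact type. The following are equivalent.*

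1. *$K$ is $\mathcal P$-conditionally positive definite for some finite-dimensional space $\mathcal P$ of functions on $E$.*
2. *There are a variogram $\gamma$ and a continuous invariant symmetric kernel $R$ of finite rank such that*
$$K(x,y)=-\gamma(x,y)+R(x,y)+\sum_{j=1}^Jc_j\,\Psi_{t_j}(x_{i_j},y_{i_j}),\tag{4.5}$$
*where $J\ge0$, $c_j>0$, $t_j>0$, and each $E_{i_j}$ is a real hyperbolic factor of $E$.*

**Proof.** Assume 2. Let $\mathcal P$ be spanned by the constants, the functions $R_x$, and the spaces $\mathcal P_{t_j}$ pulled back to $E$. By Proposition 4.1, $K$ is $\mathcal P$-conditionally positive. Lemma 2.1 gives 1.

Assume 1. Then $K$ has finite index, and Proposition 3.3 gives $K=K_0+K_1$. By Proposition 3.2, $\operatorname{Re}K_0$ is a constant minus a variogram. To describe $K_1$ we use the following lemma.

**Lemma 4.1** *Let $E_i$ have rank one, and let $\mathcal Z_i$ be the space of elements of $\Pi_1^U$ that depend only on $x_i$. Every $f\in\mathcal Z_i$ has the form $L_h(\cdot,o)$, where $\varphi_t\in\mathcal Z_i$ for each pole $t$ of $h$.*

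**Proof.** The space $\mathcal Z_i$ is finite-dimensional and stable under the $T_g$. It is therefore stable under convolution with compactly supported radial functions on $E_i$. Convolution with a smooth radial approximate identity $\omega$ of small support is invertible on it. So each $f\in\mathcal Z_i$ can be written $f_1*\omega$ with $f_1\in\mathcal Z_i$. Hence $f$ is smooth and $\Delta f=f_1*\Delta\omega\in\mathcal Z_i$.

An eigenfunction of $\Delta$ in $\mathcal Z_i$ is a multiple of some $\varphi_t$ with $\operatorname{Re}t\ge-\rho$. Its character is $\varphi_t$, which must be unbounded, so $\operatorname{Re}t>0$. The smooth radial solutions of $(\Delta-t(t+2\rho))^qf=0$ form a space of dimension at most $q$. That space is thus spanned by the $\partial_s^k\varphi_s|_{s=t}$, $k<q$. The Jordan decomposition of $\Delta$ on $\mathcal Z_i$ gives the claim. ∎

Apply point 3 of Proposition 3.3 and Lemma 4.1 to $K_1(\cdot,o)$. A $U$-invariant function $f$ determines the invariant kernel $(x,go)\mapsto f(g^{-1}x)$, which has finite rank when $f$ is $G$-finite. Taking real symmetric parts, we obtain
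$$\operatorname{Re}K_1(x,y)=R_1(x,y)+\sum_{E_i\text{ of rank one}}L_{h_i}(x_i,y_i),$$
where $R_1$ has finite rank and the $h_i$ have real coefficients.

The kernel $\operatorname{Re}K_1$ has finite index. Its restriction to the copy of $E_i$ through $o$ differs from $L_{h_i}$ by a kernel of finite rank. So each $L_{h_i}$ has finite index, and Proposition 4.2 gives (4.5). ∎

**Corollary 4.1** *Assume that no factor of $E$ is a real or complex hyperbolic space. Then the kernels of Theorem 4.1 are exactly the sums of a positive definite kernel and a kernel of finite rank, both continuous, symmetric and invariant.*

**Proof.** By the theorems of Kazhdan and Kostant, $G$ has property (T). Hence every continuous affine isometric action of $G$ on a Hilbert space has a fixed point [4].

A variogram has the form $\|\beta(x)-\beta(y)\|^2$, where $\beta$ is equivariant for such an action [4]. Take the fixed point as origin. Then $\|\beta(x)\|$ is constant, and $-\gamma(x,y)$ is $2\langle\beta(x),\beta(y)\rangle$ plus a constant. ∎

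The corollary applies in particular to the positive definite $n\times n$ matrices of determinant one, for $n\ge3$.

**Remark 1** On $\mathbb H^n$, formula (4.2) shows that $|\Psi_t|$ grows like $e^{tr}$ for $t\notin\mathbb N$, and like $re^{tr}$ for $t\in\mathbb N$. A variogram is $O(1+r^2)$, since its square root is subadditive. By complete reducibility and (4.1), a continuous invariant kernel of finite rank is a combination of $\varphi_0,\varphi_1,\dots$. So no $\Psi_t$ can be omitted from the list, and the last sum in (4.5) is determined by $K$.

## 5 Intrinsic kriging

In this section $E$ is irreducible, and $\mathcal P$ is a finite-dimensional *invariant* space of continuous real functions. Let $\Xi=\{\xi_i\}$ be a minimal $\mathcal P$-unisolvent set, with Lagrange basis $(\ell_i)$. Put $\delta_x^\Xi=\delta_x-\sum_i\ell_i(x)\delta_{\xi_i}$.

**Definition 5.1** An *intrinsic covariance* is a $G$-invariant nonnegative symmetric bilinear form $B$ on $\mathcal M_{\mathcal P}$ such that $K^\Xi(x,y)=B(\delta_x^\Xi,\delta_y^\Xi)$ is continuous.

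These are the covariances of mean-square continuous intrinsic random functions in the sense of Matheron [19], with drift space $\mathcal P$. Such a form determines the kriging equations and the semi-Hilbert space $\mathcal P\oplus\mathcal H_{K^\Xi}$ of [2]. We say that $K$ *represents* $B$ if $B=\langle\,,\rangle_K$ on $\mathcal M_{\mathcal P}$. The kernel $K^\Xi$ does so, but it is usually not invariant.

**Theorem 5.1** *Let $E$ be irreducible of noncompact type, and let $\mathcal P$ be as above. The intrinsic covariances are exactly the forms represented by the invariant kernels*
$$C+\sum_{t\ge1\text{ integer},\ \mathcal P_t\subset\mathcal P}c_t\Psi_t,\qquad c_t\ge0 .\tag{5.1}$$
*The sum is present only when $E=\mathbb H^n$. The kernel $C$ is continuous, invariant and positive definite if $1\notin\mathcal P$. It is the negative of a variogram if $1\in\mathcal P$.*

By Proposition 4.1, each kernel (5.1) defines an intrinsic covariance. We prove the converse in two steps.

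### 5.1 Existence of an invariant kernel

The group $G$ acts on kernels by $(gL)(x,y)=L(g^{-1}x,g^{-1}y)$. Let $\mathcal C$ be the space of continuous kernels $\theta$ with $\theta(\cdot,y)\in\mathcal P$ for all $y$, and put
$$\theta^\sharp(x,y)=\theta(x,y)+\theta(y,x).$$
The form of $\theta^\sharp$ vanishes on $\mathcal M_{\mathcal P}$. The null space of $\theta\mapsto\theta^\sharp$ is the space $\Lambda^2\mathcal P$ of antisymmetric kernels in $\mathcal P\otimes\mathcal P$.

Conversely, let $L$ be continuous and symmetric, with zero form on $\mathcal M_{\mathcal P}$. Expanding $\langle\delta_x^\Xi,\delta_y^\Xi\rangle_L=0$ gives $L=\theta^\sharp$, where
$$\theta(x,y)=\sum_i\ell_i(x)\Big(L(\xi_i,y)-\tfrac12\sum_jL(\xi_i,\xi_j)\ell_j(y)\Big).$$
Since $B$ is invariant, this applies to $L=gK^\Xi-K^\Xi$. It gives $\theta_g\in\mathcal C$, jointly continuous in $(g,x,y)$. The expression
$$\theta_g+g\theta_h-\theta_{gh}$$
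is then a continuous 2-cocycle with values in $\Lambda^2\mathcal P$.

For a finite-dimensional representation $V$, the continuous cohomology group $H^2_c(G,V)$ is isomorphic to $\Omega^2(E)^G\otimes V^G$ ([6, Ch. II and IX]). Here $\Omega^2(E)^G$ is the space of invariant 2-forms, which is zero unless $E$ is Hermitian.

If $E$ is Hermitian, its restricted root system has type $C$ or $BC$, so $-1\in W$. Every pair of points is $G$-equivalent to a pair $(\exp(H)o,\exp(-H)o)$, and can therefore be exchanged by an element of $G$. Thus $(\Lambda^2\mathcal P)^G=\{0\}$.

In both cases the cocycle is a coboundary. After correcting $\theta_g$ by a continuous $\Lambda^2\mathcal P$-valued function, we have
$$\theta_{gh}=\theta_g+g\theta_h,\qquad gK^\Xi-K^\Xi=\theta_g^\sharp .\tag{5.2}$$

Put $e=\int_U\theta_u\,du$. Replace $K^\Xi$ by $K'=K^\Xi+e^\sharp$, and $\theta_g$ by $\theta_g+ge-e$. Then (5.2) still holds, and $\theta_u=0$ for $u\in U$. Hence $\theta_{gu}=\theta_g$, and we can define $\Theta\in\mathcal C$ by
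$$\Theta(x,go)=\theta_g(x,go).$$
Evaluating the first identity of (5.2) at $(x,gho)$ gives $\theta_g=\Theta-g\Theta$. Therefore $K=K'+\Theta^\sharp$ is continuous and invariant, and it represents $B$.

### 5.2 Form of the kernel

The kernel $K$ is $\mathcal P$-conditionally positive, so Proposition 3.3 applies. Let $Q$ be the intersection of $\Pi$ with the complexification of $\mathcal P$. It is the orthogonal complement of $F_K(\mathcal M_{\mathcal P})$, so $Q^\perp$ is nonnegative.

A nontrivial irreducible summand of $Q$ projects to zero in $\Pi_0$, by tameness. A constant function projects to zero in $\Pi_1$, because its character is bounded. Thus $Q=Q_0\oplus Q_1$ with $Q_i\subset\Pi_i$, and $Q_0$ consists of constants.

If $1\notin\mathcal P$, then $\Pi_0\subset Q^\perp$, so $\operatorname{Re}K_0$ is positive definite. If $1\in\mathcal P$, then $\operatorname{Re}K_0$ is a constant minus a variogram, and the constant does not affect $B$. This gives $C$.

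Let $Y=Q_1^\perp\cap\Pi_1$. It is nonnegative, it contains $F_{K_1}(\mathcal M_{\mathcal P})$, and its radical is $Y\cap Q_1$. The quotient $Y/(Y\cap Q_1)$ is a Hilbert space on which $G$ acts unitarily. Its $U$-fixed part is a subquotient of $\Pi_1^U$, whose characters are unbounded. That part is therefore zero:
$$Y^U\subset Q_1 .\tag{5.3}$$

Suppose $E\ne\mathbb H^n$. Then $K_1$ has finite rank. In higher rank this follows from Proposition 3.3. In rank one $K_1$ is real, and it follows from Lemma 4.1 and Proposition 4.2. So $Y/(Y\cap Q_1)$ is a finite-dimensional unitary representation. It is thus trivial, hence zero by (5.3). The form of $K_1$ vanishes on $\mathcal M_{\mathcal P}$.

Suppose $E=\mathbb H^n$. By Lemma 4.1 and Proposition 4.2,
$$K_1=\sum_t(c_t\Psi_t+c_t'\varphi_t),\qquad t>0,\quad\varphi_t\in\Pi_1^U .$$
We claim that each of these $\varphi_t$ lies in $Q_1$. If $\varphi_t\in Y$, this is (5.3). Otherwise $[\,\cdot\,,\varphi_t]$ is a nonzero joint eigenfunctional of the $T_g$ on $Q_1^U$. Then $\varphi_t$ is a character of the finite-dimensional space $Q_1^U$. Evaluating $T_gf=\varphi_t(g)f$ at $o$ shows that the corresponding eigenvector $f$ is a multiple of $\varphi_t$. This proves the claim.

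Each $\varphi_t$ therefore belongs to $\mathcal P$ and has finite rank. By (4.1), $t$ is an integer, and $\mathcal P_t\subset\mathcal P$. The terms $c'_t\varphi_t$ then have zero form on $\mathcal M_{\mathcal P}$. This completes the proof of Theorem 5.1. ∎

Combining the theorem with the proof of Corollary 4.1 gives:

**Corollary 5.1** *If $E$ is irreducible and is neither real nor complex hyperbolic, every intrinsic covariance is represented by a continuous invariant positive definite kernel. Intrinsic kriging on $E$ is then universal kriging with a stationary covariance.*

**Remark 2** The existence of an invariant kernel is not automatic. On $\mathbb R^2$, let $\mathcal P$ be the affine functions, and let $B(\mu,\nu)=\mu(|x|^2)\,\nu(|x|^2)$. This form is invariant under all motions. Put
$$\lambda_i=\delta_{e_i}-2\delta_0+\delta_{-e_i},\qquad\nu=\delta_{e_1+e_2}-\delta_{e_1}-\delta_{e_2}+\delta_0 .$$
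Every translation-invariant kernel satisfies $\langle\lambda_1,\lambda_2\rangle_K=\langle\nu,\nu\rangle_K$, whereas $B(\lambda_1,\lambda_2)=4$ and $B(\nu,\nu)=0$. The Euclidean existence theorem of [19] must thus be read with a proviso on random polynomial terms, which the spectral formula of [12] allows.

## 6 Interpolation with hyperbolic splines

The kernels $\Psi_t$ are also definite in the strict sense of [24].

**Proposition 6.1** *For every $t>0$ and every nonzero $\mu\in\mathcal M_{\mathcal P_t}$, we have $\langle\mu,\mu\rangle_{\Psi_t}>0$.*

**Proof.** Suppose that $\langle\mu,\mu\rangle_{\Psi_t}=0$. By the proof of Proposition 4.1, $\mu$ annihilates $\chi_l(t,r)Y(b)$ for every $l$ and every $Y\in V_l$. Expanding in spherical harmonics, we see that $\mu$ annihilates every eigenfunction of $\Delta$ with eigenvalue $t(t+n-1)$.

In the hyperboloid model $x=(x_0,\vec x)$, these eigenfunctions include $(x_0-\vec x\cdot b)^{-a}$, where $a=t+n-1$ and $b\in\mathbb S$. Choose a plane through the origin on which the points $\vec x/x_0$, $x\in\operatorname{supp}\mu$, have distinct projections. Identify it with $\mathbb C$, and write these projections as $2\zeta_j/(1+|\zeta_j|^2)$ with $|\zeta_j|<1$. Taking $b=z$ on the unit circle gives
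$$\sum_j\mu_j'\,(1-\bar\zeta_jz)^{-a}(1-\zeta_j/z)^{-a}=0,\qquad\mu_j'\ne0 .$$

Let $\zeta_1$ have maximal modulus. If $\zeta_1=0$, the sum has a single term, which is impossible. Otherwise the identity extends analytically to $|\zeta_1|<|z|\le1$. As $z\to\zeta_1$, exactly one term is unbounded, which is again impossible. ∎

Consider a kernel (4.5) on $\mathbb H^n$ with $J\ge1$, and a finite-dimensional $\mathcal P$ containing the constants, the $R_x$ and the $\mathcal P_{t_j}$. Its form is strictly positive on $\mathcal M_{\mathcal P}\setminus\{0\}$. The interpolation system is therefore uniquely solvable on every $\mathcal P$-unisolvent set. In the terminology of [2], all these sets are free.

## 7 Discussion

On a symmetric space of noncompact type, Theorem 4.1 determines all the continuous invariant kernels to which the R.K.S.H.S. construction applies. Beyond variograms and kernels of finite rank, a larger $\mathcal P$ produces only the hyperbolic splines, on real hyperbolic factors. On an irreducible space with invariant $\mathcal P$, only those of integer order remain.

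Two cases are not treated. The first is that of spaces with a Euclidean factor, such as the full cone of positive definite matrices. The second is Theorem 5.1 for reducible spaces, where the cohomology group used in Section 5.1 need not vanish.
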